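# The Price of More Clients: A Sharp Round–Query Law for Federated Black-box Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box prompt learning pays for every query to a Large Language Model (LLM). FedOne saves queries by activating one client per round, but it needs many rounds. We determine the worst-case exchange rate between rounds and queries over all tasks and all algorithms.

Suppose a sequential algorithm makes $Q$ queries whose one-bit answers carry at most $I$ nats of information about the instance. We show that $K$ clients per round can reproduce the exact distribution of its run in

$$O\left(1+\frac{I}{\log(1+I\sqrt K/Q)}\right)$$

expected rounds. No assumption on the loss landscape or on client heterogeneity is needed. We also construct prompt optimization problems on which no algorithm does better, for every $K$ and every $I$ between a constant and $Q$. In particular, for $K\le (Q/I)^2$, a speed-up of order $\sqrt K$ is always available, and a query overhead of order $\sqrt K$ can be unavoidable. With $E$ local steps and $M$ possible answers, we determine the corresponding law up to one logarithmic factor.

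## 1 Introduction

When an LLM is available only through an API, a prompt must be learned from the losses that the model returns (Diao et al., 2022). Federated Learning (FL) lets many data owners contribute to this search (McMahan et al., 2017; Lin et al., 2023). Such a system has two costs. Each query is billed, and each round takes time.

Wang et al. (2025) asked how the number of activated clients affects the query cost. They derived a convergence bound for Federated Black-box Discrete Prompt Learning (Fed-BDPL), and found that the resulting query count is smallest with one client per round. They called this choice FedOne, and left the general balance between convergence and cost as future work.

Two questions remain. First, *can a larger cohort force an algorithm to spend more queries?* It never saves any, because a round can be replayed one query at a time. However, an upper bound for one algorithm cannot show that it wastes some. Second, *can a larger cohort always save rounds?* An adaptive algorithm may choose every query from the previous answer, so it need not have anything to run in parallel.

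Experience with mini-batching suggests that additional clients are free as long as individual answers are mostly noise (Dekel et al., 2012). If $Q$ answers contain only $I$ nats of information, one might therefore expect a linear speed-up with up to $Q/I$ clients.

We show that the general law is a square root. Every sequential algorithm can be accelerated by a factor of order $\sqrt K$, until its number of rounds falls to about $I$. On some prompt learning problems no larger factor is possible, even when $I$ is a constant and $Q$ is arbitrarily large. On those problems, halving the number of rounds essentially doubles the number of queries.

Our contributions are as follows:

- We give a method that runs any sequential black-box algorithm on $K$ clients without changing the distribution of its output. The method never needs the probability of a response (Theorem 3.3).
- We prove a matching lower bound against all algorithms for finding an $\epsilon$-optimal prompt. For one-bit feedback, this determines the worst-case number of rounds up to universal constants (Theorem 3.4 and Corollary 3.5).
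- We extend both bounds to $E$ local steps and $M$-valued feedback. Up to a logarithm, the first $EM$ clients can be worth no more than one (Theorem 3.8).

## 2 Method

### 2.1 Federated Black-box Learning Framework

A prompt $\Phi$ is a string of $n$ tokens from a vocabulary of size $N$. Client $k$ has a data distribution $D^k$ and a weight $w_k$, where the weights sum to one. The global objective is

$$\mathcal L(\Phi)=\sum_k w_k\,\mathbb E_{\psi\sim D^k}\,\ell(\Phi;\psi).$$

A prompt is *$\epsilon$-optimal* if its objective value is within $\epsilon$ of the minimum.

To query a prompt, the server samples a client according to the weights, with replacement. The client samples an example, calls the LLM, and returns a response from a set $\mathcal Y$ of size $M$. The main case is $M=2$, where the response is a $0/1$ loss. A loss in $[0,1]$ can be rounded at random to a bit with the same mean.

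We use only the following abstract description. An unknown *instance* $\theta$ assigns a response distribution $P_\theta(\cdot\mid x)$ to each query $x$. A *task* consists of a set of instances and, for each instance, a set of acceptable outputs. The output could be an $\epsilon$-optimal prompt, a stationary prompt distribution, or anything else.

A *sequential algorithm* makes one query at a time. A *$K$-client algorithm* chooses up to $K$ queries in each round, before seeing any of their answers. Our $K$ is the $K_*$ of Wang et al. (2025). As in their accounting, $R$ rounds with a fixed cohort cost $KR$ queries.

### 2.2 Speculative Querying with Unknown Response Probabilities

Let $\mathcal A$ be a sequential algorithm. The server samples its internal randomness $\omega$ once, so that each query is a function of the earlier responses. The server also has a *predictor*, which maps $\omega$ and the earlier responses to a distribution on $\mathcal Y$. The predictor can simply be uniform.

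The method has three parameters: a draft length $b$, a number of repetitions $m$, and a threshold $J\ge2$.

**Drafting the Queries.** Starting from the current history, the server runs $\mathcal A$ for $b$ steps, or until it halts. At step $i$ it answers the query $x_i$ itself, by drawing $y_i$ from the prediction $q_i$. This takes no LLM calls.

The server then sends every drafted query to $m$ clients, all in the same round. Let $\hat p_i$ be the empirical distribution of the $m$ responses to $x_i$. We write $\mathbb D$ for the law of the *draft* $(\hat p_1,y_1,\hat p_2,y_2,\dots)$.

**Obtaining a Computable Likelihood Ratio.** Consider a second, sequential process. At step $i$ it collects $m$ responses to $x_i$, forms $\hat p_i$, and draws $y_i$ from $\hat p_i$. We write $\mathbb P$ for its law. A uniformly chosen response among $m$ true responses is a true response. Hence, under $\mathbb P$, the sequence $y_1,y_2,\dots$ is a true run of $\mathcal A$.

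The unknown law of $\hat p_i$ given $x_i$ is the same in both processes, so it cancels from their likelihood ratio:

$$L_0=1,\qquad L_i=\prod_{j\le i}\frac{\hat p_j(y_j)}{q_j(y_j)}. \tag{1}$$

**Ending a Block.** Define the responses that would take this ratio above $e^J$, and their empirical mass:

$$C_i=\{a\in\mathcal Y:\ L_{i-1}\hat p_i(a)>e^Jq_i(a)\},\qquad c_i=\hat p_i(C_i).$$

Let $\tau$ be the first step $i$ at which one of the following holds:

- (a) $y_i\in C_i$;
- (b) $c_1+\dots+c_i\ge1$;
- (c) $i=b$, or $\mathcal A$ halts.

A *block* is a sequence $(\hat p_1,y_1,\dots,\hat p_\tau,y_\tau)$.

**Accepting a Block.** A draft with stopping time $\tau$ offers the following *candidate* blocks:

- For each $i\le\tau$ and $a\in C_i$, it offers $(\hat p_1,y_1,\dots,y_{i-1},\hat p_i,a)$ with weight $L_{i-1}\hat p_i(a)$.
- If $y_\tau\notin C_\tau$, it offers its own block with weight $L_\tau$.

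The draft accepts at most one candidate, choosing each with probability equal to its weight divided by $3e^J$. Rule (b) ensures that these probabilities sum to at most one (Lemma A.1).

### 2.3 Algorithm

Algorithm 1 tests several independent drafts in each round. All responses outside the accepted block are discarded. A poor predictor increases the number of rounds, but it does not bias the output.

> **Algorithm 1: Speculative federated querying.** Set $d=\lceil 3e^J\rceil$ and require $dbm\le K$.
>
> **Server**
> 1. Sample $\omega$ and start with the empty history.
> 2. While $\mathcal A$ has not halted:
>    - Generate $d$ independent drafts from the current history.
>    - In one round, send each drafted query to $m$ freshly sampled clients.
>    - Let each draft independently accept one candidate or none.
>    - If any draft accepts, take the first such draft and append the responses $y_i$ of its accepted block to the history.
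> 3. Return the output of $\mathcal A$.
>
> **Client**
>
> Sample a local example, call the LLM on the received prompt, and return the response.

## 3 Complexity Analysis

All logarithms are natural.

### 3.1 Assumptions

**Assumption 3.1 (Independent Responses).** Given the instance and the past, the responses in a round are independent. The response to $x$ has law $P_\theta(\cdot\mid x)$.

The sampling scheme of Section 2.1 satisfies this assumption for arbitrarily heterogeneous clients.

**Assumption 3.2 (Query and Information Budget).** The algorithm $\mathcal A$ makes at most $Q$ queries. There is a predictor such that, on every instance $\theta$, a true run of $\mathcal A$ satisfies

$$\mathbb E\sum_t \mathrm{KL}\big(P_\theta(\cdot\mid x_t)\,\big\|\,q_t\big)\le I. \tag{2}$$

We then say that $\mathcal A$ has *budget* $(Q,I)$. This assumption names a parameter and excludes no algorithm with $Q$ queries, since the uniform predictor gives $I=Q\log M$. For $M=2$ we may therefore always take $I\le Q$.

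By the chain rule, the left side of (2) is the divergence between the true transcript and a transcript generated without the instance. Thus $I$ bounds the mutual information between the instance and the transcript under every prior.

### 3.2 The Round Complexity of Federated Black-box Learning

**Theorem 3.3 (Every algorithm can be accelerated).** Let $\mathcal A$ have budget $(Q,I)$ with $0<I\le Q$. For every $K\ge1$, there is a $K$-client algorithm that, on every instance, produces a transcript and an output with exactly the same distribution as those of $\mathcal A$. Its number of rounds $R$ satisfies

$$\mathbb E R\le 2+\frac{75\,I}{\log\big(1+(I/Q)\sqrt{K/M}\big)}.$$

Every guarantee on the output of $\mathcal A$ therefore carries over unchanged. The next theorem shows that designing a new algorithm for the task gives no better worst-case bound. Put $I_0=40000$.

**Theorem 3.4 (No algorithm does better).** Let $I_0\le I\le Q$, let $K\ge1$, and let

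$$0<\epsilon\le\min\left\{\frac18,\ \frac{e^{I/6400}}{KQ^2}\right\}.$$

There is a family of prompt learning instances with $0/1$ loss, $n=Q$, $N=3$ and identically distributed clients, with the following properties.

1. A sequential algorithm with budget $(Q,I)$ finds an $\epsilon$-optimal prompt with probability at least $0.9$ on every instance.
2. Every $K$-client algorithm that uses at most
$$\frac{I}{6400\log(1+I\sqrt K/Q)}$$
rounds finds an $\epsilon$-optimal prompt with probability at most $0.01$ on some instance.
3. The same conclusion holds for every algorithm with at most $R$ rounds and at most $Q'$ queries in total, provided that $RQ'\le(Q/6400)^2$. Its cohort sizes may be chosen adaptively.

When $I\ge6400\log(KQ^2)$, the theorem holds at the constant accuracy $\epsilon=1/8$.

Consider all tasks that a sequential algorithm with budget $(Q,I)$ solves with probability at least $0.9$ on every instance. Let $R^\star$ be the smallest integer such that each of these tasks has a $K$-client algorithm with at most $R^\star$ rounds and success probability at least $2/3$ on every instance.

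**Corollary 3.5 (The Round–Query Law).** For $M=2$, all $I_0\le I\le Q$ and all $K\ge1$,

$$R^\star=\Theta\left(1+\frac{I}{\log(1+I\sqrt K/Q)}\right),$$

with universal constants.

**Corollary 3.6 (The Impact of $K$).** If in addition $K\le(Q/I)^2$, the worst-case numbers of rounds and queries are

$$R^\star=\Theta\big(Q/\sqrt K\big),\qquad KR^\star=\Theta\big(Q\sqrt K\big).$$

In particular, a fixed cohort is query-optimal up to a constant on all of these tasks only if its size is bounded by a constant. This holds however large $Q/I$ is.

**Remark 3.7.** The square root comes from dividing the clients between length and precision. Replacing a response distribution by $m$ samples adds about $1/m$ nats of divergence per step. A draft of length $b$ is therefore usable when $m\approx b$, which takes about $b^2$ clients. Once the information in a block exceeds one nat, further clients are better spent on additional drafts. About $e^J$ drafts absorb $J$ nats, which explains the logarithm.

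### 3.3 Local Steps and Richer Feedback

Fed-BDPL lets a client take several steps before reporting. To model this, let each activated client make up to $E$ queries per round. Each query may depend on the broadcast history and on that client's earlier answers. In this subsection the clients are identically distributed, so every local query has law $P_\theta(\cdot\mid x)$. Define $R^\star_{E,M}$ as we defined $R^\star$.

**Theorem 3.8.** Let $I_0\le I\le Q$, let $K,E\ge1$, and let $M\ge2$ be even. Put

$$B=\min\left\{\frac QE,\ I+Q\sqrt{\frac{M}{KE}}\right\},\qquad \lambda=\log(1+KEM).$$

For universal constants $c,C>0$,

$$c\,(1+B/\lambda)\le R^\star_{E,M}\le C\,(1+B).$$

One client needs $\lceil Q/E\rceil$ rounds, and $B=Q/E$ whenever $K\le EM$. In this range, the other clients may give only a logarithmic speed-up while multiplying the cost of each round by $K$. This supports, against all algorithms, the nearly linear growth in query cost that motivated FedOne. Beyond $EM$ clients, the worst-case growth slows to $\sqrt{KEM}$, up to a logarithm, until the information term dominates.

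All proofs are in Appendix A.

## 4 Examples

Our results are theoretical, and the following examples illustrate their scope.

**A Toy Example on the Intuition of the Lower Bound.** Suppose every prefix of a prompt has a preferred next token. Querying the prefix suggests that token with probability $(1+\delta)/2$. A complete prompt is good if its preferred tokens outnumber the others by a constant fraction of $\delta Q$.

A sequential learner follows each suggestion and gains $\delta$ per query. With $K$ clients, querying the same prefix gains about $\delta\sqrt K$. Querying several prefixes ahead has a different weakness: changing an early token makes the later answers irrelevant. The proof of Theorem 3.4 shows that no allocation of queries avoids both limitations.

**Predictable Error Rates.** Suppose a baseline or a small local model predicts each prompt's error rate to within $\Delta\le1/4$, with predictions in $[1/4,3/4]$. Since $\mathrm{KL}\le\chi^2$, we can take $I=6\Delta^2Q$. Every sequential search based on $0/1$ losses can then be reproduced in $O(1+Q/\sqrt K+\Delta^2Q)$ expected rounds.

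**Finitely Many Instances.** Suppose the instance lies in a finite set $\Theta$. The uniform Bayesian mixture gives each transcript at least $1/|\Theta|$ times its true probability, so it satisfies (2) with $I=\log|\Theta|$. Every adaptive experiment with binary outcomes can then be reproduced in $O(1+Q/\sqrt K+\log|\Theta|)$ expected rounds, whatever the number of possible queries.

**Noise-free Responses.** If responses are deterministic, then $\hat p_i$ is exact with $m=1$, and the estimation term in Lemma A.2 vanishes. Algorithm 1 then takes $O(1+Q/K+I)$ expected rounds. The square root is therefore caused by noise.

## 5 Related Works

### 5.1 Client Participation and Batched Learning

Wang et al. (2025) posed the question studied here, for one policy-gradient algorithm. Dekel et al. (2012) proved linear speed-ups for smooth stochastic convex problems. Woodworth et al. (2021) determined the minimax rate for that class with local steps.

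Batched algorithms have also been designed for particular bandit problems (Perchet et al., 2016; Gao et al., 2019; Chan et al., 2021). Joulani et al. (2013) gave a black-box reduction for delayed stochastic feedback. It keeps a queue for each arm, so its overhead grows with the number of arms. Theorem 3.3 has no dependence on the number of prompts and needs no structure in the task.

### 5.2 Speculation and Rejection Sampling

Drafting a continuation and checking it in parallel is the idea of speculative decoding (Leviathan et al., 2023; Chen et al., 2023). Later work introduced multiple drafts (Sun et al., 2023), joint verification of a block (Sun et al., 2025), and speculative rejection sampling for parallel generation (Anari et al., 2025). For discrete sequences, these methods use the conditional probabilities of the target. We observe only samples, and their cost determines the square root.

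Replacing a likelihood by an unbiased estimate without losing exactness is the pseudo-marginal principle (Andrieu and Roberts, 2009). Cutting an interaction into blocks of bounded divergence and sampling them by rejection appears in protocol compression (Barak et al., 2013). Algorithm 1 builds on these ideas.

### 5.3 Weak Queries in Query Complexity

Gavinsky et al. (2019) used the fact that many weakly biased answers can produce a string correlated with a hidden string. Their composition theorem also has a square-root loss. Ben-David and Blais (2020) used such a string as an address and made good addresses rare.

Our hard instances borrow both ideas. In their examples, the weak queries can all be made at once. We place the hidden signs on a tree, so that each answer determines the next query, and prove a maximal inequality that controls a whole round. For $M>2$, we use the paired perturbations of Paninski (2008).

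Pednekar and Podder (2026) proved that, for Boolean functions, weak queries save at most a logarithm of the input length over exact queries. That result concerns bits observed through symmetric noise of known strength. Theorem 3.3 covers arbitrary unknown response distributions and arbitrary outputs.

## 6 Discussions and Future Works

**Scope of the Law.** The upper bound holds for every task. The lower bound is a worst-case statement, and a particular benchmark may allow a linear speed-up. Our constants are not optimized, and Theorem 3.8 leaves a logarithmic gap. The server must also be able to evaluate its predictor. This is immediate for the uniform predictor, but can be expensive for a Bayesian mixture.

**Short Prompts.** The hard instances use prompts of length $Q$. The result of Pednekar and Podder (2026) suggests that a bound on prompt length could permit a better speed-up. We do not know whether $\mathrm{poly}(n\log N)\cdot(1+Q/K+I)$ rounds always suffice for prompt optimization.

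## 7 Conclusion

We determined what additional clients can guarantee in federated black-box learning. With one-bit feedback, $K$ clients accelerate every sequential algorithm by a factor of order $\sqrt K$, until information becomes the bottleneck. In the worst case, this multiplies the number of queries by the same factor. The advantage of activating one client is therefore a property of some learning problems, and no choice of algorithm removes it.

## Appendix A: Complexity Analysis

### A.1 Notations and Standard Inequalities

| Symbol | Meaning |
|---|---|
| $Q,\ I$ | Query and information budgets of the sequential algorithm |
| $K,\ E,\ M$ | Activated clients, local steps, possible responses |
| $b,\ m,\ d,\ J$ | Draft length, repetitions, number of drafts, threshold |
| $\mathbb P,\ \mathbb D$ | True law and draft law from Section 2.2 |
| $\delta,\ h$ | Bias of the hard instances, and $h=\delta^2Q$ |
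| $\Lambda_\theta,\ \bar\Lambda,\ \Gamma$ | Score of a prompt, its posterior mean, and the largest posterior mean |

We use the inequalities of Hoeffding and Pinsker, and $\mathrm{KL}\le\chi^2$. We also use Doob's inequality $\mathbb E\max_{k\le T}X_k^2\le4\,\mathbb EX_T^2$, valid for martingales and nonnegative submartingales.

Finally, $e^x\le1+x+x^2$ for $|x|\le1$. Hence a centered random variable $\xi$ with $|\eta\xi|\le1$ satisfies

$$\mathbb Ee^{\eta\xi}\le\exp(\eta^2\,\mathbb E\xi^2). \tag{3}$$

### A.2 Lemmas

The first lemma shows that the acceptance rule introduces no bias.

**Lemma A.1 (Accepted blocks are exact).** Fix the instance, $\omega$, and a history of positive probability at which $\mathcal A$ has not halted. The candidates of a draft have total weight at most $3e^J$. The draft accepts a block with probability $1/(3e^J)$. Conditionally on acceptance, that block has the law of a block under $\mathbb P$.

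*Proof.* For $i\le\tau$, rule (a) did not hold before step $i$, so $L_{i-1}\le e^J$. Rule (b) did not hold before step $\tau$, so $\sum_{i\le\tau}c_i\le2$. Candidates of the first kind therefore have total weight

$$\sum_{i\le\tau}L_{i-1}c_i\le2e^J.$$

The candidate of the second kind exists only when $y_\tau\notin C_\tau$, and then its weight is $L_\tau\le e^J$.

Now fix a block $z=(\hat p_1,y_1,\dots,\hat p_i,y_i)$. Let $\nu_j$ be the probability that $m$ responses to $x_j$ have empirical distribution $\hat p_j$. Then

$$\mathbb P(z)=\prod_{j\le i}\nu_j\,\hat p_j(y_j).$$

For almost every $\omega$, finiteness of (2) implies that $\mathbb P(z)=0$ whenever some $q_j(y_j)=0$. So no mass is lost on prefixes that cannot be drafted. For the remaining blocks there are two cases.

If $y_i\notin C_i$, then $z$ is offered exactly when the draft begins with $z$. The probability of this event, multiplied by the weight, is

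$$\Big(\prod_{j\le i}\nu_jq_j(y_j)\Big)L_i=\mathbb P(z).$$

If $y_i\in C_i$, then $z$ is offered exactly when the draft begins with $(\hat p_1,y_1,\dots,y_{i-1},\hat p_i)$. The probability multiplied by the weight is

$$\Big(\prod_{j<i}\nu_jq_j(y_j)\Big)\nu_i\,L_{i-1}\hat p_i(y_i)=\mathbb P(z).$$

In both cases, $z$ is accepted with probability $\mathbb P(z)/(3e^J)$. Summing over $z$ completes the proof. ∎

The next lemma charges every block that ends early to the divergence it consumes.

**Lemma A.2 (Number of rounds).** Algorithm 1 reproduces the law of the transcript and output of $\mathcal A$, and

$$\mathbb ER\le2+\frac{2Q}{b}+\frac4{J-1}\left(I+\frac{Q(M-1)}m\right).$$

*Proof.* The drafts in a round are independent. By Lemma A.1, the first accepted block has law $\mathbb P$ given the current history. The accepted blocks therefore concatenate to a complete run under $\mathbb P$, cut at successive stopping times. Its responses form a true run of $\mathcal A$.

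Each round accepts a block with probability

$$1-\left(1-\frac1{3e^J}\right)^d\ge1-e^{-1}>\frac12.$$

Thus $\mathbb ER$ is at most twice the expected number of blocks. At most $1+Q/b$ blocks end by rule (c).

Condition on the start of a block, and let $\alpha$ be its probability of ending by rule (a). Under $\mathbb P$, the response $y_i$ is drawn from $\hat p_i$, so

$$\mathbb E\sum_{i\le\tau}c_i=\sum_i\mathbb P(\tau\ge i,\ y_i\in C_i)=\alpha.$$

By Markov's inequality, the block ends by rule (b) with probability at most $\alpha$. It therefore ends by (a) or (b) with probability at most $2\alpha$.

We have $\mathbb E_{\mathbb P}[1/L_\tau]=\mathbb D(L_\tau>0)\le1$. The function $\log u+1/u-1$ is nonnegative for $u>0$, and it exceeds $J-1$ for $u>e^J$. Rule (a) means that $L_\tau>e^J$. Consequently,

$$\mathbb E_{\mathbb P}\log L_\tau\ \ge\ \mathbb E_{\mathbb P}\left[\log L_\tau+\frac1{L_\tau}-1\right]\ \ge\ (J-1)\alpha. \tag{4}$$

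We now sum over the blocks. By (1), the expected sum of their values of $\log L_\tau$ is $\mathbb E\sum_t\mathrm{KL}(\hat p_t\|q_t)$, where $t$ ranges over the whole run. Write $p_t=P_\theta(\cdot\mid x_t)$. Given the past, $\hat p_t$ has mean $p_t$, so

$$\mathbb E\,\mathrm{KL}(\hat p_t\|q_t)=\mathrm{KL}(p_t\|q_t)+\mathbb E\,\mathrm{KL}(\hat p_t\|p_t).$$

The last term satisfies

$$\mathbb E\,\mathrm{KL}(\hat p_t\|p_t)\le\sum_{a:\,p_t(a)>0}\frac{\mathrm{Var}\,\hat p_t(a)}{p_t(a)}\le\frac{M-1}m.$$

By (2), the expected sum is at most $I+Q(M-1)/m$. By (4), the expected number of blocks ending by (a) or (b) is at most $2/(J-1)$ times this quantity. Adding the blocks that end by (c), and doubling, gives the bound. ∎

The third lemma is the main tool for the lower bound. It limits the benefit of choosing a path after the answers of a round are known. The bound does not depend on the depth of the tree or on its number of leaves.

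**Lemma A.3 (Maximal products on a tree).** At each internal node $v$ of a finite binary tree, label the two outgoing edges with random variables $a_{v,+}$ and $a_{v,-}$. Suppose that:

- the pairs at different nodes are independent;
- $\mathbb Ea_{v,\sigma}=1$ and $|a_{v,\sigma}-1|\le1/8$;
- the weights $s_v=\max_\sigma\mathrm{Var}(a_{v,\sigma})$ sum to at most $V$.

Let $Z$ be the largest product of labels along a path from the root to a leaf. Then

$$\mathbb EZ\le(1+52\sqrt V)^2.$$

*Proof.* **Case 1: $V\le3/64$.** A product of labels is at most $\exp\sum(a-1)$, where the sum is over the same edges.

Traverse the tree in depth-first order. At any moment, the path from the root to the current node consists of the edges that have been entered and not yet exited. Fix a sign $\sigma$. The sum of $a-1$ over the $\sigma$-edges of this path is then a difference of two partial sums. One lists all $\sigma$-edges in order of entry, and the other lists them in order of exit. Both orders are deterministic, and the $\sigma$-edges have independent labels.

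Using both signs, we obtain $Z\le e^X$ with $X=X_1+X_2+X_3+X_4$. Each $X_j$ has the form $\max_k|S_k|$. Here $S_k$ is a partial sum of independent centered variables, each bounded by $1/8$, with total variance at most $V$.

Doob's inequality gives $\|X_j\|_2\le2\sqrt V$, so $\|X\|_2\le8\sqrt V$. Applying it to the submartingales $e^{\pm4S_k}$, and then using (3), gives

$$\mathbb Ee^{8X_j}\le8e^{64V}\le8e^3<13^2.$$

By convexity, $e^{2X}\le\frac14\sum_je^{8X_j}$, so $\|e^X\|_2\le13$. Since $e^X\le1+Xe^X$, the Cauchy–Schwarz inequality yields

$$\mathbb EZ\le1+104\sqrt V. \tag{5}$$

This is at most $(1+52\sqrt V)^2$, and it is also at most $24$.

**Case 2: $V>3/64$.** Every weight satisfies $s_v\le1/64$. Process the internal nodes from the bottom up. At each node, group it with its descendants that are still unassigned. Close this group as a *piece* if its weight is at least $1/64$, or if the node is the root.

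Each piece is connected and has weight at most $3/64$. All pieces except possibly the root's have weight at least $1/64$. Hence there are at most $1+64V$ pieces.

For a piece with top node $u$, let $A_u$ be the product of labels from the root to $u$. Let $Z_u$ be the largest product from $u$ to a leaf of the tree formed by the edges leaving the nodes of the piece. Then $\mathbb EA_u=1$, and $A_u$ is independent of $Z_u$. By (5), $\mathbb EZ_u\le24$.

The last internal node of any root-to-leaf path lies in some piece. Therefore $Z\le\sum_uA_uZ_u$, and

$$\mathbb EZ\le24(1+64V)\le2048V\le(1+52\sqrt V)^2.\qquad∎$$

### A.3 Proof of Theorem 3.3

Put $\kappa=K/M$ and $r=I\sqrt\kappa/Q$. Since $I\le Q$, we have $r\le\sqrt\kappa$.

If $\kappa<30$, run $\mathcal A$ sequentially. Its number of rounds is at most

$$Q=\frac{I\sqrt\kappa}{r}\le\frac{6I}{\log(1+r)}.$$

Otherwise, run Algorithm 1 with

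$$J=\max\{2,\log r\},\qquad b=\big\lfloor\sqrt{\kappa/d}\big\rfloor,\qquad m=Mb.$$

We have $d\le4e^J\le4\max\{e^2,\sqrt\kappa\}\le\kappa$. Thus $b\ge1$ and $dbm\le K$. Moreover,

$$b\ge\tfrac12\sqrt{\kappa/d}\ge\tfrac14\sqrt\kappa\,e^{-J/2}.$$

Lemma A.2 gives exactness, together with

$$\mathbb ER\le2+\frac{6Q}b+\frac{8I}J\le2+\frac{24\,I\,e^{J/2}}r+\frac{8I}J. \tag{6}$$

If $r\le e^2$, then $J=2$ and $\log(1+r)\le\min\{r,2.13\}$. The last two terms of (6) sum to at most $(24e+8.52)I/\log(1+r)$, and $24e+8.52<75$.

If $r>e^2$, these terms are $24I/\sqrt r+8I/\log r$. Since $\log(1+r)\le\min\{\sqrt r,\,2\log r\}$, they sum to at most $40I/\log(1+r)$. ∎

### A.4 The Hard Instances

Let $M$ be even, $I_0\le I\le Q$ and $0<\epsilon\le1/8$. Put

$$\delta=\frac1{20}\sqrt{\frac IQ}\le\frac1{20},\qquad h=\delta^2Q=\frac I{400}\ge100.$$

The response set is $\mathcal Y=\{1,\dots,M/2\}\times\{-1,+1\}$. A response $(i,\sigma)$ has loss $1$ if $\sigma=+1$, and loss $0$ otherwise. For $M=2$, the response is just the loss.

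Prompts have length $Q$ over the vocabulary $\mathcal Y\cup\{*\}$. We view $\mathcal Y^Q$ as the leaves of a tree whose internal nodes are the shorter strings. An instance assigns a sign $\theta_{v,i}\in\{-1,+1\}$ to each internal node $v$ and each index $i$.

For a string $y$ with letters $y_t=(i_t,\sigma_t)$, define its score by

$$\Lambda_\theta(y)=\prod_{t\le|y|}\big(1+\delta\,\sigma_t\,\theta_{y_{<t},\,i_t}\big).$$

A leaf is *good* if $\Lambda_\theta(y)\ge e^{h/4}$.

Every query returns a uniform index $i$. Given $i$, its sign is drawn as follows.

| Prompt | Probability that $\sigma=+1$ |
|---|---|
| An internal node $v$ padded with $*$, called a *probe* of $v$ | $(1+\delta\theta_{v,i})/2$ |
| A good leaf | $1/4-2\epsilon$ |
| Any other prompt | $1/4$ |

All clients have these response distributions.

**Lemma A.4 (One client succeeds).** A sequential algorithm with budget $(Q,I)$ finds a good leaf with probability at least $0.9$ on every instance. The $\epsilon$-optimal prompts are exactly the good leaves.

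*Proof.* Start at the root. Probe the current node, append the response, and repeat $Q$ times.

The products $\sigma_t\theta_{y_{<t},i_t}$ are independent signs with mean $\delta$. Hence $\log\Lambda_\theta(y)$ is a sum of $Q$ independent terms, each with mean

$$\gamma=\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac{1+\delta}2\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac12\big)\Big)\in[\delta^2/2,\ \delta^2].$$

Each term lies in an interval of length $\log\frac{1+\delta}{1-\delta}\le2.01\delta$. By Hoeffding's inequality, the leaf fails to be good with probability at most

$$\exp\left(-\frac{2(h/4)^2}{Q(2.01\delta)^2}\right)\le e^{-h/33}<0.1.$$

With the uniform predictor, the left side of (2) equals $Q\gamma\le h\le I$.

In particular, a good leaf exists. Good leaves have objective value $1/4-2\epsilon$, and every other prompt has value at least $1/4$. ∎

For the lower bounds, draw all signs $\theta_{v,i}$ independently and uniformly. Define the *blind oracle* by changing $1/4-2\epsilon$ to $1/4$ in the table. Under the blind oracle, only probes reveal anything about $\theta$. We include the algorithm's internal randomness in its history.

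**Lemma A.5 (The blind posterior).** Under the blind oracle, the signs are independent given the history. Let $\mu_{v,i}$ be their posterior means, and put

$$\bar\Lambda(y)=\mathbb E[\Lambda_\theta(y)\mid\text{history}],\qquad\Gamma=\max_{y\in\mathcal Y^Q}\bar\Lambda(y).$$

Then the following hold.

1. $\bar\Lambda(y)=\prod_t(1+\delta\sigma_t\mu_{y_{<t},i_t})$. Initially, $\Gamma=1$.
2. A probe of $v$ that returns index $i$ changes only $\mu_{v,i}$, and changes it by at most $\delta/(1-\delta)$.
3. A leaf chosen from the history is good with conditional probability at most $e^{-h/4}\Gamma$.

*Proof.* A response $(i,\sigma)$ to a probe of $v$ multiplies the likelihood by a constant times $1+\delta\sigma\theta_{v,i}$. This factor involves one sign, so the posterior remains a product. A path uses each sign at most once, which gives part 1.

By Bayes' rule, the affected mean changes from $\mu$ to $\mu'=(\mu+\delta\sigma)/(1+\delta\sigma\mu)$. Thus

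$$|\mu'-\mu|=\frac{\delta(1-\mu^2)}{1+\delta\sigma\mu}\le\frac\delta{1-\delta}.$$

This is part 2. Part 3 is Markov's inequality. ∎

**Coupling the Two Oracles.** Use the same index and the same uniform random number for each query under both oracles. The two runs agree until a query is made to a good leaf and its random number falls in a fixed interval of length $2\epsilon$. Therefore

$$\Pr(\text{success})\le\Pr_{\rm blind}(\text{output is good})+2\epsilon\,\mathbb E_{\rm blind}[\text{number of queries to good leaves}]. \tag{7}$$

### A.5 Proof of Theorem 3.4

Take $M=2$ and omit the index $i$. Part 1 is Lemma A.4.

For parts 2 and 3, run the algorithm with the blind oracle. Let $K_j$ be its number of queries in round $j$, and put $r_j=I\sqrt{K_j}/Q$. Let $\Gamma_j$ be the value of $\Gamma$ after round $j$.

**Step 1: One round.** Condition on the history before round $j$. This fixes the number $k_v$ of probes of each node, with $\sum_vk_v\le K_j$.

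The new posterior means $\mu'_v$ are independent across nodes, because the signs are independent and each probe involves one sign. Each $\mu'_v$ is reached from $\mu_v$ by $k_v$ martingale steps. By Lemma A.5,

$$\mathbb E\mu'_v=\mu_v,\qquad\mathrm{Var}(\mu'_v)\le\frac{k_v\delta^2}{(1-\delta)^2}.$$

The round multiplies $\bar\Lambda(y)$ by the product, along $y$, of the labels

$$a_{v,\sigma}=\frac{1+\delta\sigma\mu'_v}{1+\delta\sigma\mu_v}=1+\frac{\delta\sigma(\mu'_v-\mu_v)}{1+\delta\sigma\mu_v}.$$

These labels have mean one and satisfy

$$|a_{v,\sigma}-1|\le\frac{2\delta}{1-\delta}<\frac18,\qquad\mathrm{Var}(a_{v,\sigma})\le\frac{k_v\delta^4}{(1-\delta)^4}\le4\delta^4k_v.$$

Lemma A.3 applies with $\sqrt V=2\delta^2\sqrt{K_j}=r_j/200$. Since $\Gamma_j\le Z\,\Gamma_{j-1}$, we obtain

$$\mathbb E[\Gamma_j\mid\text{history}]\le(1+r_j)^2\,\Gamma_{j-1}. \tag{8}$$

**Step 2: All rounds.** In both parts of the theorem, every run satisfies

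$$\sum_j\log(1+r_j)\le\frac I{6400}. \tag{9}$$

In part 2, this follows from $K_j\le K$ and the bound on the number of rounds. In part 3, the Cauchy–Schwarz inequality gives $\sum_jr_j\le(I/Q)\sqrt{RQ'}\le I/6400$.

Each $r_j$ is determined before round $j$. By (8), the process $\Gamma_j/\prod_{i\le j}(1+r_i)^2$ is a nonnegative supermartingale that starts at one. By (9), $\mathbb E\Gamma_j\le e^{I/3200}$ for every $j$.

**Step 3: The success probability.** By Lemma A.5, the output is good with probability at most

$$e^{-h/4}e^{I/3200}=e^{-I/3200}.$$

To bound the second term of (7), we first note that the total number of queries is at most $KQ^2$. In part 2, the inequality $\log(1+I/Q)\ge I/(2Q)$ shows that there are at most $Q$ rounds. In part 3, we have $Q'\le Q^2$ if any round takes place.

Number the queries consecutively, and fix a number $u$. Whether the $u$-th query falls in round $j$ is known before that round. Optional stopping of the supermartingale, together with (9), shows that $\Gamma$ has expectation at most $e^{I/3200}$ when this query is chosen. The query is therefore made to a good leaf with probability at most $e^{-I/3200}$.

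By (7) and the bound on $\epsilon$,

$$\Pr(\text{success})\le(1+2\epsilon KQ^2)\,e^{-I/3200}\le3e^{-I/6400}<0.01.$$

This is an average over $\theta$, so the same bound holds for some instance. ∎

### A.6 Proofs of Corollaries 3.5 and 3.6

Put $r=I\sqrt K/Q$. Run the algorithm of Theorem 3.3, and stop it if it would exceed five times the bound on its expected number of rounds. By Markov's inequality, it succeeds with probability at least $0.9-0.2>2/3$. Concavity gives $\log(1+r/\sqrt2)\ge\log(1+r)/\sqrt2$. This proves the upper bound in Corollary 3.5.

Theorem 3.4 gives $R^\star>I/(6400\log(1+r))$. Since $R^\star$ is an integer, it is also at least one. This proves the lower bound.

If $K\le(Q/I)^2$, then $r\le1$, so $r/2\le\log(1+r)\le r$. Also, $I/r=Q/\sqrt K\ge I\ge1$. Corollary 3.6 follows. ∎

### A.7 Proof of Theorem 3.8

**Upper bound.** One client can run $E$ steps of $\mathcal A$ per round, which takes $\lceil Q/E\rceil$ rounds. Alternatively, apply Theorem 3.3 with $KE$ parallel queries. Since $1/\log(1+r)\le1+1/r$, its expected number of rounds is at most

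$$2+75\left(I+Q\sqrt{\frac M{KE}}\right).$$

Take the better of the two methods, and truncate as in Section A.6.

**Lower bound.** Use the instances of Section A.4 with $\epsilon=1/(8KEQ)$, and run the algorithm with the blind oracle. Condition on the history before a round. Let $Z$ be the larger of $1$ and the greatest factor by which the round multiplies $\bar\Lambda(y)$ over all leaves $y$. Put

$$\beta=2\delta^2=\frac{2h}Q,\qquad s=\sqrt{\frac{KE}M}.$$

*The effect of one answer.* A client's queries do not depend on the other clients' answers in the same round. We may therefore reveal the clients one after another, in any order, without changing the final posterior.

Fix a string $y$. Each answer multiplies $\bar\Lambda(y)$ by a factor $1+\xi$. Conditionally on the answers already revealed,

$$\mathbb E\xi=0,\qquad|\xi|\le\frac{\delta^2}{(1-\delta)^2}\le\beta,\qquad\mathbb E\xi^2\le\frac{2\beta^2}M. \tag{10}$$

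The first relation holds because $\bar\Lambda(y)$ is a posterior mean. The second follows from Lemma A.5. For the third, $\xi$ can be nonzero only if the returned index equals the index that $y$ uses at the probed node. This has probability $2/M$.

*Reducing the number of paths.* If no ancestor of a leaf is probed in the round, its factor is one. Otherwise, its factor equals that of its prefix ending just below its deepest probed ancestor. Such a prefix is specified by a client, one of that client's steps, and a child of the node probed at that step. There are $KEM$ such triples. A triple whose step is not a probe is assigned the empty prefix.

Fix a triple $u$, and reveal its client first. This client's answers increase the logarithm of the prefix's posterior score by at most $E\beta$. The prefix is now determined. Let $G_u=\sum\log(1+\xi)$ be the contribution of the remaining clients. By (10), $\log(1+\xi)\le\xi$ and (3),

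$$\mathbb Ee^{G_u}=1,\qquad\mathbb Ee^{\eta G_u}\le\exp(2\eta^2\beta^2s^2)\quad\text{for }0<\eta\le1/\beta. \tag{11}$$

Put $G=\max\{0,\max_uG_u\}$, so that $\log Z\le E\beta+G$. Bound the maximum by a sum of exponentials and apply Jensen's inequality. The two relations in (11) give

$$\mathbb EG\le\lambda,\qquad\mathbb EG\le\frac\lambda\eta+2\eta\beta^2s^2.$$

Choose $\eta=1/(\beta\max\{1,s\})$. Since $\lambda\ge1$, the second bound is at most $3\beta\lambda\max\{1,s\}$. Using $h=I/400$, we obtain

$$\mathbb EG\le\lambda h\min\left\{\frac{400}I,\ \frac{6\max\{1,s\}}Q\right\}\le\frac{800\,\lambda h}{I+Q/\max\{1,s\}}\le\frac{800\,\lambda h}B.$$

The last step uses $B\le I+Q/s$ and $B\le Q$. We also have $E\beta\le2h/B$. Hence every round satisfies

$$\mathbb E[\log Z\mid\text{history}]\le\frac{802\,\lambda h}B.$$

*Summing over rounds.* Suppose that $R\le B/(10^5\lambda)$. The nonnegative sum $\sum_j\log Z_j$ has expectation at most $h/80$. By Markov's inequality, $\Gamma_R\le e^{h/8}$ with probability at least $0.9$. By Lemma A.5, the output is good with probability at most $0.1+e^{-h/8}$.

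The algorithm makes at most $KER\le KEQ$ queries, so the second term of (7) is at most $1/4$. Its success probability, averaged over $\theta$, is therefore at most

$$0.35+e^{-h/8}<\frac23.$$

By Lemma A.4, the task has a sequential algorithm with budget $(Q,I)$. Thus $R^\star_{E,M}>B/(10^5\lambda)$. Since $R^\star_{E,M}$ is an integer, it is also at least one, which completes the proof. ∎
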